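\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket,hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dtv}{d_{\rm TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\numberwithin{equation}{section}

\title{Below $d^{2/3}$ copies, single-copy entanglement testing\\ of a few qudits is collision counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what adaptive single-copy measurements can learn about the entanglement of $n$ qudits of dimension $d$ from $T\ll(d/n)^{2/3}$ copies. For every state presented in Haar random local bases, the transcript of any such protocol can be simulated, up to error $O(nT^{3/2}/d)$, from $n$ independent Poisson variables whose means depend on the state only through its single-site purities. Counting repeated outcomes in one product basis produces the same variables, up to the same error. The exponent $2/3$ is optimal. This sharpens the product testing bounds of Beckey, Coffman, Shlosberg, Schatzki and Leditzky in large local dimension. Multipartite product testing takes $(0.4307\ldots+o(1))\sqrt{nd}/\eps^2$ copies when $\eps\to0$ and $d\gg n^7/\eps^{12}$. For fixed even $n$, the $\Omega(d^{n/4})$ bound for bipartite product testing rises to $\Omega(d^{n/3})$ once the required tolerance crosses an explicit threshold. We also construct measurements, separable across the copies, that estimate any fixed moment of a $d$-dimensional state to constant accuracy from $O(\sqrt d)$ copies. They solve the same tolerant problem with $O(d^{n/4})$ copies. Separable measurements therefore have a polynomial advantage over single-copy protocols, and the methods previously used for product testing cannot prove the larger bound.
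\end{abstract}

\tableofcontents

\section{Introduction}

Two copies of a quantum state, measured together, reveal its purity through the SWAP test. An observer who must finish with each copy before receiving the next needs $\Omega(\sqrt d)$ copies in dimension $d$~\cite{CCHL22}. The matching algorithm measures every copy in the same random basis and counts how often an outcome repeats~\cite{CCHL22,ALL22}.

Product testing shows the same contrast. A pure state of $n$ qudits is \emph{multipartite product} (MP) if it is a tensor product of $n$ single-qudit states. It is \emph{bipartite product} (BP) if it factors across at least one non-trivial cut. With two-copy measurements, MP testing takes $O(1/\eps^2)$ copies~\cite{HM10}. With single-copy measurements, Beckey, Coffman, Shlosberg, Schatzki and Leditzky~\cite{BCS25} proved lower bounds of $\Omega(d^{n/4})$ for BP testing and $\Omega(\sqrt{d/n})$ for MP testing; see also Refs.~\cite{Har23,LW25} for two parties. They stated an upper bound of $O(n\log n\sqrt d/\eps^2)$ for MP testing by measurements on individual qudits. They asked how tight these bounds are, and whether global measurements on one copy are more useful than local ones.

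\begin{definition}[$\eps$-tester]
An $\eps$-tester for a set of pure states should accept its members and reject pure states at trace distance at least $\eps$ from it. Its \emph{error} is the largest probability of a wrong answer on such an input. The \emph{sample complexity} is the least number of copies that allows error at most $1/3$.
\end{definition}

The lower bounds of Ref.~\cite{BCS25} compare each hypothesis with the maximally mixed state. The comparison rests on the fact that the Gram matrix of unit vectors has permanent at least one. It gives no information once $T\gg\sqrt d$, when collisions become common. We describe the experiment beyond that point, in three steps.
\begin{enumerate}
\item \textbf{Gaussian ensemble.} We replace Haar random local unitaries by Gaussian matrices. After conditioning on all the matrices but one, the likelihood of a transcript is a permanent.
\item \textbf{Stability.} Deleting a typical row and column barely changes this permanent. We show that this fact nearly determines the state of the next copy, given the past.
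\item \textbf{Simulation.} That state is close to a mixture of states which the observer could prepare alone. The unknown input affects only the mixing weights, and these are collision probabilities.
\end{enumerate}

\subsection{Results}

Our main result holds for every input state, pure or mixed. It covers adaptive protocols that measure all $n$ qudits of a copy jointly.

\begin{theorem}[Simulation by Collision Counts, Thm.~\ref{thm:sim} Restated]\label{thm:intro}
Let $\rho$ be a state on $(\CC^d)^{\otimes n}$ with single-site marginals $\rho_i$, and let $U$ be a tensor product of $n$ independent Haar random unitaries. Let $K_1,\dots,K_n$ be independent Poisson variables with means $\binom T2(1+\tr\rho_i^2)/d$. The transcript of any single-copy protocol on $T$ copies of $U\rho U^\dagger$ can be generated from $(K_1,\dots,K_n)$, without knowing $\rho$, up to total variation error $O(nT^{3/2}/d)$. Conversely, the numbers of repeated outcomes at the $n$ sites in the computational basis have the law of $(K_1,\dots,K_n)$, up to the same error.
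\end{theorem}

Thus, for any testing problem invariant under local unitaries and any $T=o((d/n)^{2/3})$, adaptivity and global measurements together reduce the error by only $o(1)$. The exponent is best possible. The spectra $(\frac23,\frac16,\frac16)$ and $(\frac12,\frac12)$ have equal purity, yet $O(d^{2/3})$ copies distinguish them~\cite{Liu26}.

Theorem~\ref{thm:intro} reduces product testing in large dimension to a classical problem, which we solve including the leading constant. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[Sharp Bounds on MP Testing, Thm.~\ref{thm:MP} Restated]
For $n=2$ and $\eps\le1/\sqrt2$, the optimal single-copy error is within $O(T^{3/2}/d)$ of the optimal error for distinguishing Poisson laws with means $\mu=2T(T-1)/d$ and $(1-\eps^2+\eps^4)\mu$. For any $n\ge2$, if $\eps\to0$ and $d\eps^{12}/n^7\to\infty$, the single-copy sample complexity of MP testing is
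\[
\bigl(\Phi^{-1}(2/3)+o(1)\bigr)\sqrt{nd}/\eps^2 .
\]
\end{theorem}

Ref.~\cite{BCS25} observes that its BP bound also applies to estimating the generalized geometric measure of entanglement. This measure is $1-\mathcal F(\psi)$, where $\mathcal F(\psi)$ is the largest squared overlap of $\psi$ with a BP state. The decision version, \emph{$(a,b)$-tolerant BP testing}, is to distinguish $\mathcal F(\psi)\ge a$ from $\mathcal F(\psi)\le b$. We locate the point at which the bound of Ref.~\cite{BCS25} stops being tight.

\begin{theorem}[Threshold for Tolerant BP Testing, Thm.~\ref{thm:BP} Restated]\label{thm:introBP}
Fix $n\ge2$ and $\frac12\le b<a\le1$. Let $d\to\infty$ and put $d_\star=d^{\lfloor n/2\rfloor}$. The single-copy sample complexity of $(a,b)$-tolerant BP testing is $\Theta(d_\star^{1/2})$ if $a^2>b^2+(1-b)^2$, and $\Omega(d_\star^{2/3})$ if $a^2<b^2+(1-b)^2$.
\end{theorem}

Our second main result is a construction. A measurement on $T$ copies is \emph{separable} if each effect is a non-negative combination of products of $T$ single-copy projectors. Every single-copy protocol is separable.

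\begin{theorem}[Separable Measurements, Thm.~\ref{thm:sep} and Cor.~\ref{cor:sep} Restated]\label{thm:introsep}
For every fixed $k\ge3$, a separable measurement on $O(\sqrt d)$ copies of a state $\rho$ on $\CC^d$ estimates $\tr\rho^k$ to any fixed additive accuracy. For fixed $n$ and fixed $0<b<a\le1$, a separable measurement on $O(d_\star^{1/2})$ copies solves $(a,b)$-tolerant BP testing.
\end{theorem}

The likelihood bounds of Ref.~\cite{BCS25} hold for every product of outcome vectors, so they apply to all separable measurements. So do bounds obtained by partial transposition (PPT)~\cite{Har23,AB26,ABL26}. By Theorem~\ref{thm:introsep}, neither method can prove the second bound of Theorem~\ref{thm:introBP}. Akresh and Beckey~\cite{AB26} showed that the PPT relaxation gives the right order for purity testing and two-party product testing. We find that it loses a polynomial factor for the tolerant problem.

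The closest earlier result is due to Liu~\cite[Thm.~1]{Liu26}. For fixed $k\ge2$ and sufficiently small constant additive error, estimating $\tr\rho^k$ with adaptive single-copy measurements takes
\begin{equation}\label{eq:liu}
\Theta\bigl(d^{j/(j+1)}\bigr)\text{ copies},\qquad j=\lceil\log_2k\rceil .
\end{equation}
Together with Theorem~\ref{thm:introsep}, this gives separations between separable and single-copy measurements that are arbitrarily close to quadratic.

The rate $T^{3/2}/d$ already appears in Liu's proof for $k=3$. That proof interpolates between two specially chosen one-party ensembles of equal purity, each containing a large maximally mixed component. Theorem~\ref{thm:intro} uses a different argument. It covers all states and any number of parties, and it also identifies the optimal test when the purities differ. Optimal orders of growth for purity estimation are studied in Refs.~\cite{LeeW26,LLT26}. Our estimate for deleting one round plays the role of the one-copy erasure bound in Ref.~\cite{AB26}. That separable measurements can outperform local protocols at all was discovered by Bennett et al.~\cite{BDF99}.

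All our results need large local dimension. They say nothing about qubits.

\section{Preliminaries}

We allow unequal local dimensions. Put $\mathcal H=\CC^{d_1}\otimes\dots\otimes\CC^{d_n}$, $d=\min_id_i$ and $\D=\prod_id_i$. For a unit vector $\ket\psi$ we write $\psi$ for its projector, and $\psi_S$, $\psi_i$ for its marginals. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Measurements and Distances}

In each round, a \emph{single-copy protocol} applies a POVM with finitely many outcomes to a fresh copy. The POVM may depend on a random seed and on earlier outcomes. We fix the seed in the proofs, since all our bounds can be averaged over it. By refining outcomes we may assume that the effects have the form $w_x\phi_x$, with $w_x>0$ and $\phi_x$ a pure state. Then
\begin{equation}\label{eq:complete}
\sum_xw_x\phi_x=\I,\qquad\sum_xw_x=\D .
\end{equation}
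For a transcript $\ell$, let $\phi_t$ be the state observed in round $t$ and $\phi_{t,i}$ its marginal on site $i$. Let $\ell_{<t}$ be the first $t-1$ outcomes, and let $w(\ell)$ be the product of the weights.

The \emph{Bures distance} between positive semi-definite operators, of any trace, is
\[
\beta(A,B)=\min\{\|X-Y\|_F:\ XX^\dagger=A,\ YY^\dagger=B\}.
\]
It is a metric. For diagonal operators, $\beta^2$ is the squared Hellinger distance $H^2(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$. We use the following standard properties.

\begin{lemma}[Bures Distance]\label{lem:bures}\leavevmode
\begin{enumerate}
\item[(a)] $\beta^2(\sum_jc_jA_j,\sum_jc_jB_j)\le\sum_jc_j\beta^2(A_j,B_j)$ for $c_j\ge0$. In particular, $\beta^2$ is jointly convex.
\item[(b)] If $A\succeq B$, then $\beta^2(A,B)\le\tr(A-B)$.
\item[(c)] If $\mathcal L$ is completely positive and $\tr\mathcal L(A)\le c\tr A$ for all $A\succeq0$, then $\beta^2(\mathcal L(A),\mathcal L(B))\le c\,\beta^2(A,B)$.
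\item[(d)] $\beta^2(A/\tr A,B/\tr B)\le4\beta^2(A,B)/\tr A$.
\item[(e)] Among operators $0\preceq M\preceq\I$, the distance $\beta(A,M)$ is minimized by $M=\min(A,\I)$, defined by truncating eigenvalues. The minimum of $\beta^2$ is $\tr(\sqrt A-\I)_+^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), place optimal factors side by side. Part (b) is (a) applied to $B+(A-B)$ and $B+0$. For (c), apply the Kraus operators to optimal factors. For (d), normalize the factors. For (e), a unit eigenvector $e$ of $A$ with eigenvalue $\nu>1$ satisfies $\|e^\dagger(X-Y)\|\ge\sqrt\nu-1$ whenever $YY^\dagger\preceq\I$. Sum the squares over an eigenbasis. Square roots of $A$ and $\min(A,\I)$ attain the resulting bound.
\end{proof}

\subsection{Representation Theory}

We identify $\pi\in\mathcal S_T$ with its action on $(\CC^d)^{\otimes T}$. The Jucys--Murphy operators $J_t=\sum_{s<t}(s\ t)$ are Hermitian, commute with each other, and satisfy $\|J_t\|\le t-1$. Jucys' identity~\cite{Juc74} states that
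\[
W_d:=\sum_{\pi\in\mathcal S_T}d^{\#\mathrm{cycles}(\pi)}\pi=\prod_{t=1}^T(d+J_t).
\]
Both $W_d$ and $J=\sum_tJ_t$ commute with all permutations, and $W_d\succ0$ if $T\le d$. A \emph{Gaussian matrix} is a square matrix with independent standard complex Gaussian entries.

\begin{lemma}[Gaussian and Haar Averages]\label{lem:twirl}
For a Gaussian matrix $Z$, a Haar random unitary $U$, and any operator $Y$ on $(\CC^d)^{\otimes T}$,
\[
\E\bigl[Z^{\otimes T}YZ^{\dagger\otimes T}\bigr]=\sum_\pi\tr[Y\pi^{-1}]\,\pi=W_d\,\E\bigl[U^{\otimes T}YU^{\dagger\otimes T}\bigr].
\]
\end{lemma}
\begin{proof}
The first equality is Wick's formula. Neither side of the second changes if $Y$ is replaced by its Haar average. By Schur--Weyl duality we may therefore take $Y$ to be a permutation, and then both sides equal $W_dY$.
\end{proof}

\begin{lemma}[Concentration of $W_d$]\label{lem:conc}
Let $T\le d/2$ and let $\rho$ be a state on $\CC^d$. Then $\log W_d=c\I+V+V'$ for a scalar $c$ and central Hermitian elements $V,V'$ of the permutation algebra, where $\|V'\|\le T^3/d^2$, $\tr[\rho^{\otimes T}V]=0$, and
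\[
\tr[\rho^{\otimes T}e^{\lambda V}]\le e^{\lambda^2T^3/(4d^2)}\quad\text{for all real }\lambda .
\]
\end{lemma}
\begin{proof}
Take $V=(J-\binom T2\tr\rho^2)/d$ and $V'=\log W_d-T\log d-J/d$. The bound on $V'$ follows from $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$.

For $V$ we use Hoeffding's argument for U-statistics~\cite{Hoe63}. Assume $T\ge2$ and let $k=\lfloor T/2\rfloor$. The operator $J/\binom T2$ is the average, over matchings $L$ with $k$ edges, of $J_L=k^{-1}\sum_{\{s,t\}\in L}(s\ t)$. Each $J_L$ commutes with $\rho^{\otimes T}$. By convexity of $\tr\exp$ on each eigenspace of $\rho^{\otimes T}$, the moment generating function of $J/\binom T2$ is at most that of $J_L$. Measuring $J_L$ gives the mean of $k$ independent signs with expectation $\tr\rho^2$. Hoeffding's lemma and $\binom T2^2/(2k)\le T^3/4$ finish the proof.
\end{proof}

\subsection{Tools from Statistics}

The next lemma is a form of the subadditivity of Hellinger distance, due to Jayram~\cite{Jay09}. We include a proof of the version we need.

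\begin{lemma}[Sequential Hellinger Bound]\label{lem:chain}
Let $P,Q$ be laws on transcripts, with conditional laws $P_t,Q_t$ for round $t$ given the past. If $\eta=\sum_t\E_PH^2(P_t,Q_t)$, then $\dtv(P,Q)\le4\sqrt\eta$.
\end{lemma}
\begin{proof}
Let $Q'$ follow $Q$ until the first prefix whose $Q$-probability exceeds four times its $P$-probability, and follow $P$ afterwards. Let $\mathcal E$ be the event that such a prefix occurs. Telescoping the sums $\sum\sqrt{PQ'}$ over the length of the prefix gives
\[
H^2(P,Q')=\sum_t\ \sum_{\ell_{<t}\text{ not yet stopped}}\sqrt{P(\ell_{<t})Q(\ell_{<t})}\,H^2(P_t,Q_t)\le2\eta .
\]
Hence $\dtv(P,Q')\le\sqrt{2\eta}$. Since $Q(\mathcal E)=Q'(\mathcal E)\ge4P(\mathcal E)$, we also have $\dtv(Q,Q')\le Q(\mathcal E)\le\frac43\dtv(P,Q')$. Add the two bounds.
\end{proof}

We write $\err(\mu,\mu')$ for the least worst-case error of a randomized test between Poisson laws with means $\mu>\mu'$. By the Neyman--Pearson lemma, a randomized threshold test attains it. The error of that test does not increase when $\mu'$ is lowered.

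\subsection{A Stability Bound for Permanents}

Let $\gamma$ be the standard complex Gaussian measure. For a holomorphic polynomial $F$, put $\|F\|_\gamma^2=\E_\gamma|F|^2$. Integration by parts shows that $\partial_x$ is adjoint to multiplication by the coordinate $x$. For coordinates $x,y$ and holomorphic polynomials $F,G$, it follows that
\begin{equation}\label{eq:ibp}
\E_\gamma[x\bar y\,F\bar G]=\delta_{xy}\,\E_\gamma[F\bar G]+\E_\gamma[\partial_yF\;\overline{\partial_xG}].
\end{equation}
If $F$ is homogeneous of degree $m$ in a set of coordinates, Euler's identity gives
\begin{equation}\label{eq:euler}
\sum_x\|\partial_xF\|_\gamma^2=m\|F\|_\gamma^2,
\end{equation}
where the sum runs over that set.

\begin{lemma}[Bombieri's Inequality~\cite{BBEM90}]\label{lem:bombieri}
Homogeneous holomorphic polynomials satisfy $\|FG\|_\gamma\ge\|F\|_\gamma\|G\|_\gamma$.
\end{lemma}

For $F(z)=\prod_s\langle v_s,z\rangle$, the number $\|F\|_\gamma^2$ is the permanent of the Gram matrix of the $v_s$. For such products, Lemma~\ref{lem:bombieri} is Lieb's inequality~\cite{Lie66}. We show that near-equality in it determines the second moments of the measure $|F|^2\gamma$.

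\begin{lemma}[Stability]\label{lem:stab}
Let $v_1,\dots,v_m$ be unit vectors in a space of dimension at least $m$. Put $F=\prod_s\langle v_s,z\rangle$ and
\[
N=\frac{\E_\gamma[|F|^2zz^\dagger]}{\|F\|_\gamma^2}-\I,\qquad
r_s=\frac{\|\prod_{u\ne s}\langle v_u,z\rangle\|_\gamma^2}{\|F\|_\gamma^2}\in(0,1].
\]
Let $q_s$ be the squared length of the projection of $v_s$ onto $\operatorname{span}(v_1,\dots,v_{s-1})$. Then $N\succeq0$ and
\[
\beta^2\Bigl(N,\sum_sv_sv_s^\dagger\Bigr)\le8\sum_s(1-r_s+q_s).
\]
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:ibp}, $N=\E_\gamma[\overline{\nabla F}\,(\overline{\nabla F})^\dagger]/\|F\|_\gamma^2$. So $N$ is positive semi-definite and is supported on the span of the $v_s$. Its trace is $m$, by Eq.~\eqref{eq:euler}.

Gram--Schmidt gives orthonormal vectors $e_1,\dots,e_m$ whose span contains every $v_s$, with $\langle e_s,v_s\rangle=\sqrt{1-q_s}$. When $q_s=1$, we choose $e_s$ orthogonal to all the $v_u$. Put $\Pi=\sum_se_se_s^\dagger$. Then
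\begin{equation}\label{eq:GS}
\beta^2\Bigl(\Pi,\sum_sv_sv_s^\dagger\Bigr)\le\sum_s\|e_s-v_s\|^2\le2\sum_sq_s .
\end{equation}

For any vector $e$, Lemma~\ref{lem:bombieri} gives
\[
e^\dagger(\I+N)e=\frac{\|\langle e,z\rangle F\|_\gamma^2}{\|F\|_\gamma^2}\ge r_s\|\langle e,z\rangle\langle v_s,z\rangle\|_\gamma^2=r_s\bigl(\|e\|^2+|\langle e,v_s\rangle|^2\bigr).
\]
Thus $\I+N\succeq r_s(\I+v_sv_s^\dagger)$, and inverting gives $r_s(\I+N)^{-1}\preceq\I-\frac12v_sv_s^\dagger$. The number $x_s=e_s^\dagger(\I+N)^{-1}e_s$ therefore satisfies $r_sx_s\le(1+q_s)/2$. Since also $x_s\le1$, we obtain
\[
x_s\le\tfrac12+\tfrac12q_s+(1-r_s).
\]
Let $\nu_1,\dots,\nu_m$ be the eigenvalues of $N$ on the range of $\Pi$. They sum to $m$, so
\begin{align*}
\beta^2(N,\Pi)\le\sum_j(\sqrt{\nu_j}-1)^2&\le\sum_j\frac{(\nu_j-1)^2}{\nu_j+1}=\sum_j\Bigl(\nu_j-3+\frac4{1+\nu_j}\Bigr)\\
&=4\sum_s\bigl(x_s-\tfrac12\bigr)\le\sum_s\bigl(2q_s+4(1-r_s)\bigr).
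\end{align*}
Combine this with Eq.~\eqref{eq:GS} by the triangle inequality.
\end{proof}

\section{Simulating Single-copy Protocols by Collision Counts}

For a state $\rho$ on $\mathcal H$, write $p_i=\tr\rho_i^2$. Let $K=(K_1,\dots,K_n)$ have independent Poisson coordinates with means $\binom T2(1+p_i)/d_i$. Given a protocol, let $P_\rho$ be the law of its transcript on $(U\rho U^\dagger)^{\otimes T}$, averaged over $U=U_1\otimes\dots\otimes U_n$ with independent Haar factors.

\begin{theorem}[Simulation by Collision Counts]\label{thm:sim}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] For every single-copy protocol on $T$ copies there is a randomized map $\Lambda$, from $\mathbb N^n$ to transcripts, such that $\dtv(P_\rho,\Lambda(K))\le CnT^{3/2}/d$ for every state $\rho$.
\item[(b)] Suppose that every copy is measured in the computational basis. Let $\widehat K_i$ be $T$ minus the number of distinct symbols seen at site $i$. Under $P_\rho$, we have $\dtv(\widehat K,K)\le CnT^{3/2}/d$.
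\end{enumerate}
\end{theorem}

Throughout this section we put
\[
h=nT/d,\qquad\delta=nT^{3/2}/d,\qquad\text{so that }\delta^2=Th^2 .
\]
We may assume $\delta\le1/2$, which implies $h\le1/2$ and $T\le d/2$. Until the last paragraph of the section, $\rho=\psi$ is pure.

\subsection{The Simulator}

The outcomes before round $t$ determine the quantities
\[
A_{t,i}=\sum_{s<t}\phi_{s,i},\qquad M_{t,i}=\min(A_{t,i},\I),\qquad\tau_{t,i}=\tr M_{t,i}\le t-1 .
\]
For measurements in a fixed product basis, $M_{t,i}$ projects onto the symbols already seen at site $i$. The map $\Lambda$ acts as follows.
\begin{enumerate}
\item For each site $i$, place $K_i$ points independently in the rounds, choosing round $t$ with probability $(t-1)/\binom T2$.
\item If site $i$ has at least one point in round $t$, declare it \emph{hit} with probability $\tau_{t,i}/(t-1)$. Otherwise it is not hit.
\item Sample the outcome of round $t$ by applying the protocol's POVM to a product state. The factor at site $i$ is $M_{t,i}/\tau_{t,i}$ if the site is hit, and $(\I-M_{t,i})/(d_i-\tau_{t,i})$ otherwise.
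\end{enumerate}
These rules do not involve $\psi$. We compare them with the law $Q$ obtained by applying the POVM of round $t$ to
\begin{equation}\label{eq:ideal}
\widetilde\sigma_t=\bigotimes_i\frac{\I+p_iM_{t,i}}{d_i+p_i\tau_{t,i}} .
\end{equation}

\begin{lemma}\label{lem:simQ}
$\dtv(\Lambda(K),Q)\le2\delta^2$.
\end{lemma}
\begin{proof}
The numbers of points at the pairs $(t,i)$ are independent Poisson variables with means $\mu_{t,i}=(1+p_i)(t-1)/d_i\le2T/d$. Given the past transcript, the sites are therefore hit independently, with probabilities $(1-e^{-\mu_{t,i}})\tau_{t,i}/(t-1)$.

Since $\I+pM=(1+p)M+(\I-M)$, the state $\widetilde\sigma_t$ is the same mixture with hit probabilities $(1+p_i)\tau_{t,i}/(d_i+p_i\tau_{t,i})$. Both probabilities lie below $(1+p_i)\tau_{t,i}/d_i$ by at most $2T^2/d^2$. Couple the two processes and sum over $t$ and $i$.
\end{proof}

It remains to show that $Q$ is close to $P_\psi$.

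\subsection{Passing to a Gaussian Ensemble}

Let $Z=Z_1\otimes\dots\otimes Z_n$, where the $Z_i$ are independent Gaussian matrices. For a transcript $\ell$ of length $k\le T$, define
\[
f_s(Z)=\bra{\phi_s}Z\ket\psi,\qquad F_\ell=\prod_{s\le k}f_s,\qquad\zeta_k=\E_\gamma\|Z\ket\psi\|^{2k}.
\]
Each $f_s$ is linear in each $Z_i$. Since $\E_\gamma[ZYZ^\dagger]=\tr[Y]\,\I$, we have $\|f_s\|_\gamma=1$. By Eq.~\eqref{eq:complete}, the POVM of every round satisfies
\begin{equation}\label{eq:sumrule}
\sum_xw_x|\bra{\phi_x}Z\ket\psi|^2=\|Z\ket\psi\|^2 .
\end{equation}
Summing from the last round backwards shows that
\[
\PP_k(dZ,\ell)=\zeta_k^{-1}\,w(\ell)\,|F_\ell(Z)|^2\,\gamma(dZ)
\]
is a probability measure. Let $P$ be the law of $\ell$ under $\PP_T$.

\begin{lemma}\label{lem:gauss}
$\dtv(P,P_\psi)\le C\delta$.
\end{lemma}
\begin{proof}
The law $P_\psi$ results from running the protocol on $\Omega=\E(U\psi U^\dagger)^{\otimes T}$. By Lemma~\ref{lem:twirl} at each site, $P$ results from running it on $W\Omega/\tr[W\Omega]$, where $W=\bigotimes_iW_{d_i}$.

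The state $\Omega$ is a combination of tensor products of permutations. So the central operators of Lemma~\ref{lem:conc}, at all sites, commute with $\Omega$ and with each other. We treat them as random variables under $\Omega$. Those at site $i$ have the same law as under $\psi_i^{\otimes T}$.

Up to a scalar, $W=e^{V+V'}$, where $V$ and $V'$ are now summed over the sites. We have $|V'|\le\delta^2$ and $\E V=0$. H\"older's inequality over the sites gives $\E e^{2V}\le e^{\delta^2}$. Using Jensen's inequality in the denominator, $\E W^2/(\E W)^2\le e^{5\delta^2}$. The two states therefore differ in trace norm by $\E|W/\E W-1|\le(e^{5\delta^2}-1)^{1/2}$.
\end{proof}

Write $z_i=\vect Z_i$. Define a completely positive map $\mathcal L_i$ by
\[
\mathcal L_i\bigl(\vect(Y)\vect(Y)^\dagger\bigr)=Y\psi_iY^\dagger .
\]
It does not increase the trace, because $\psi_i\preceq\I$.

\begin{lemma}[Expansion over Sites]\label{lem:expand}
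Let $F\ne0$ be a holomorphic polynomial that is homogeneous of degree $m\le T$ in each $Z_i$. Put
\[
\Sigma=\frac{\E_\gamma[|F|^2Z\psi Z^\dagger]}{\|F\|_\gamma^2},\qquad
N_i=\frac{\E_\gamma[|F|^2z_iz_i^\dagger]}{\|F\|_\gamma^2}-\I .
\]
Then $\Sigma=\I+\sum_i\mathcal L_i(N_i)+\Xi$, where the $i$-th summand acts on site $i$, $\Xi\succeq0$ and $\tr\Xi\le\D h^2$. Moreover, $\D\le\tr\Sigma\le\D e^h$.
\end{lemma}
\begin{proof}
Apply Eq.~\eqref{eq:ibp} once for each site. This gives
\[
\Sigma=\sum_{S\subseteq[n]}X_S\otimes\I_{S^c},\qquad X_S=\frac{\E_\gamma[Y_S\psi_SY_S^\dagger]}{\|F\|_\gamma^2}\succeq0,
\]
where the $(a,b)$ entry of $Y_S$ is the complex conjugate of $(\prod_{i\in S}\partial/\partial(Z_i)_{a_ib_i})F$. We have $X_\emptyset=1$ and $X_{\{i\}}=\mathcal L_i(N_i)$. By Eq.~\eqref{eq:euler}, $\tr X_S\le m^{|S|}$. The term for $S$ thus has trace at most $\D(T/d)^{|S|}$. Sum over $S$ and use $e^h-1-h\le h^2$.
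\end{proof}

Averaging $\tr\Sigma$ over $F=F_\ell$ under $\PP_{k-1}$ gives
\begin{equation}\label{eq:zeta}
\D\le\zeta_k/\zeta_{k-1}\le\D e^h\qquad(1\le k\le T).
\end{equation}

\subsection{The State of the Next Copy}

Set $m=T-1$, and let $\E'$ denote expectation under $\PP_m$. For a transcript $\ell$ of length $m$, write
\[
F=F_\ell,\qquad F_{-s}=\prod_{u\ne s}f_u,\qquad R_s=\frac{\|F_{-s}\|_\gamma^2}{\|F\|_\gamma^2}.
\]
Lemma~\ref{lem:bombieri} gives $R_s\le1$. The operators $\Sigma$ and $N_i$ of Lemma~\ref{lem:expand} now refer to this $F$, so they are functions of $\ell$.

\begin{lemma}[Deleting One Round]\label{lem:delete}
For each $s\le m$,
\[
\E'(1-R_s)\le h,\qquad\E'[R_s\phi_s\mid\ell_{<s}]=\E'[R_s\mid\ell_{<s}]\;\I/\D .
\]
\end{lemma}
\begin{proof}
We have $\PP_m(\ell)R_s=\zeta_m^{-1}w(\ell)\|F_{-s}\|_\gamma^2$. Sum over the rounds after $s$, using Eq.~\eqref{eq:sumrule}. The result is the weight of the outcome in round $s$ times a function of $\ell_{<s}$. Eq.~\eqref{eq:complete} then gives the second claim. Summing over the remaining rounds gives $\E'R_s=\D\zeta_{m-1}/\zeta_m$, which is at least $e^{-h}$ by Eq.~\eqref{eq:zeta}.
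\end{proof}

\begin{lemma}[One Site]\label{lem:site}
For each $i$, we have $\E'\beta^2\bigl(\mathcal L_i(N_i),\ p_i\sum_{s\le m}R_s\phi_{s,i}\bigr)\le CTh$.
\end{lemma}
\begin{proof}
Let $Z_{-i}$ be the tensor product of the Gaussian matrices at the other sites. Reshape $\ket\psi$ and $\ket{\phi_s}$ into matrices $\hat\psi$ and $\hat\phi_s$ whose rows are indexed by site $i$. Then
\begin{equation}\label{eq:g}
f_s=\langle g_s,z_i\rangle,\qquad g_s=\vect\bigl(\hat\phi_s\overline{Z_{-i}}\,\hat\psi^\dagger\bigr).
\end{equation}
The coordinates of $\bar g_s$ are homogeneous holomorphic polynomials, and $\E_\gamma\|g_s\|^2=1$. In particular, $v_s=g_s/\|g_s\|$ is defined almost surely.

Given $\ell$ and the $Z_j$ with $j\ne i$, the law of $z_i$ is proportional to $\prod_s|\langle v_s,z_i\rangle|^2\gamma(dz_i)$. Let $N$, $r_s$ and $q_s$ be the quantities of Lemma~\ref{lem:stab} for these vectors. Then $N_i=\E'[N\mid\ell]$. By the definition of $r_s$, every bounded function $\xi$ of $\ell$ and $Z_{-i}$ satisfies
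\begin{equation}\label{eq:tilt}
\E'[r_s\xi\mid\ell]=\frac{\E_\gamma\bigl[\xi\,\|g_s\|^2|F_{-s}|^2\bigr]}{\|F\|_\gamma^2}.
\end{equation}

\emph{Step 1: the ratios $r_s$.} Take $\xi=v_sv_s^\dagger$ in Eq.~\eqref{eq:tilt}. Apply Lemma~\ref{lem:bombieri} to $\langle g_s,e\rangle$ and $F_{-s}$, for each fixed vector $e$. This yields
\begin{equation}\label{eq:dom}
\E'[v_sv_s^\dagger\mid\ell]\succeq\E'[r_sv_sv_s^\dagger\mid\ell]\succeq R_s\,\E_\gamma[g_sg_s^\dagger].
\end{equation}
Taking traces and using Lemma~\ref{lem:delete}, we obtain $\E'(1-r_s)\le h$.

\emph{Step 2: the overlaps $q_s$.} Let $\Pi_s$ project onto the span of $g_1,\dots,g_{s-1}$. It has rank at most $T$ and depends only on $\ell_{<s}$ and $Z_{-i}$. By Eq.~\eqref{eq:tilt},
\[
\E'[r_sq_s]=\zeta_m^{-1}\,\E_\gamma\sum_\ell w(\ell)\,(g_s^\dagger\Pi_sg_s)\,|F_{-s}|^2 .
\]
Sum over the rounds after $s$ by Eq.~\eqref{eq:sumrule}, and then over round $s$. The latter sum produces $\tr[\Pi_s\Gamma]$, where $\Gamma=\sum_xw_xg_xg_x^\dagger$.

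By Eq.~\eqref{eq:complete}, $\vect(Y)^\dagger\Gamma\vect(Y)=\|(Y\otimes Z_{-i})\ket\psi\|^2$ for every matrix $Y$. Hence
\[
\|\Gamma\|\le\|(\I\otimes Z_{-i})\ket\psi\|^2=\tr\Gamma/d_i,
\]
and so $\tr[\Pi_s\Gamma]\le(T/d)\tr\Gamma$. The same computation with $\I$ in place of $\Pi_s$ gives $\E'r_s$, which is at most one. Thus $\E'[r_sq_s]\le T/d$, and
\[
\E'q_s\le\E'[r_sq_s]+\E'(1-r_s)\le2h .
\]

\emph{Step 3: conclusion.} Lemma~\ref{lem:stab} now gives $\E'\beta^2(N,\sum_sv_sv_s^\dagger)\le24Th$. By convexity,
\[
\E'\beta^2\Bigl(N_i,\ \sum_s\E'[v_sv_s^\dagger\mid\ell]\Bigr)\le24Th .
\]
By Eq.~\eqref{eq:dom}, the second operator dominates $\sum_sR_s\E_\gamma[g_sg_s^\dagger]$. Their traces differ by $\sum_s(1-R_s)$, which has mean at most $Th$. Apply Lemma~\ref{lem:bures}(b), and then Lemma~\ref{lem:bures}(c) with the map $\mathcal L_i$. The claim follows, because Eq.~\eqref{eq:g} gives
\[
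\mathcal L_i\bigl(\E_\gamma[g_sg_s^\dagger]\bigr)=\tr[\hat\psi^\dagger\psi_i\hat\psi]\;\hat\phi_s\hat\phi_s^\dagger=p_i\phi_{s,i}.\qedhere
\]
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
For all $t\le T$ and all $i$, we have $\E'\beta^2\bigl(\sum_{s<t}R_s\phi_{s,i},\ M_{t,i}\bigr)\le CTh$.
\end{lemma}
\begin{proof}
Write $A'=\sum_{s<t}R_s\phi_{s,i}=YY^\dagger$, where $Y$ is the row of blocks $(R_s\phi_{s,i})^{1/2}$. The block-diagonal part of $Y^\dagger Y$ is at most $\I$. Hence $Y^\dagger Y-\I\preceq O$, where $O$ is the off-diagonal part. By Weyl's monotonicity theorem,
\[
\tr(\sqrt{A'}-\I)_+^2\le\tr(A'-\I)_+^2\le\|O\|_F^2\le2\sum_{u<s<t}R_s\tr[\phi_{u,i}\phi_{s,i}].
\]
Each summand has mean at most $1/d_i$, by Lemma~\ref{lem:delete}. So $M'=\min(A',\I)$ satisfies $\E'\beta^2(A',M')\le Th$. Lemmas~\ref{lem:bures}(b) and~\ref{lem:delete} give $\E'\beta^2(A_{t,i},A')\le Th$. Finally, Lemma~\ref{lem:bures}(e) gives $\beta(A_{t,i},M_{t,i})\le\beta(A_{t,i},M')$. Therefore
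\[
\beta(A',M_{t,i})\le2\beta(A_{t,i},A')+\beta(A',M').\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:next}
For each $t\le T$, the conditional laws of round $t$ under $P$ and $Q$ satisfy $\E_PH^2(P_t,Q_t)\le Ch^2$.
\end{proposition}
\begin{proof}
Put $\Sigma_t=\E'[\Sigma\mid\ell_{<t}]=\E'[Z\psi Z^\dagger\mid\ell_{<t}]$. Sum over the last $T-t$ rounds in both $\PP_T$ and $\PP_m$, using Eq.~\eqref{eq:sumrule}. This gives
\[
P(\ell_{<t},x)=\frac{\zeta_m}{\zeta_T}\,\PP_m(\ell_{<t})\,w_x\tr[\phi_x\Sigma_t].
\]
So $P_t$ is obtained by measuring the state $\Sigma_t/\tr\Sigma_t$. By Lemma~\ref{lem:expand} and Eq.~\eqref{eq:zeta}, we also have $\tr\Sigma_t\ge\D$ and $P(\ell_{<t})\le e^h\,\PP_m(\ell_{<t})$. In view of Eq.~\eqref{eq:ideal} and Lemma~\ref{lem:bures}(c),(d), it suffices to prove
\begin{equation}\label{eq:goal}
\E'\beta^2\Bigl(\Sigma_t,\ \bigotimes_i(\I+p_iM_{t,i})\Bigr)\le C\D h^2 .
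\end{equation}

Lemmas~\ref{lem:site} and~\ref{lem:trunc} give
\[
\E'\beta^2\Bigl(\mathcal L_i(N_i),\ p_iM_{t,i}+p_i\sum_{t\le s\le m}R_s\phi_{s,i}\Bigr)\le CTh .
\]
Replace both operators by their conditional expectations given $\ell_{<t}$. By Lemma~\ref{lem:delete}, the second becomes $p_iM_{t,i}+\alpha_i\I$ for some $0\le\alpha_i\le T/d$. Tensoring with the identity on the other sites multiplies the bound by at most $\D/d$. Now sum over $i$, add $\I$ to both operators, and use $\tr\Xi\le\D h^2$. With $\alpha=\sum_i\alpha_i\le h$, we obtain
\[
\E'\beta^2\Bigl(\Sigma_t,\ (1+\alpha)\I+\sum_ip_iM_{t,i}\Bigr)\le C\,n\frac{\D}{d}Th+C\D h^2\le C\D h^2 .
\]
By Lemma~\ref{lem:bures}(a), removing $\alpha$ moves the second operator by a squared distance of at most $\D(\sqrt{1+\alpha}-1)^2\le\D h^2$. Finally, $\bigotimes_i(\I+p_iM_{t,i})$ dominates $\I+\sum_ip_iM_{t,i}$, and their traces differ by at most $\D(e^h-1-h)\le\D h^2$. This proves Eq.~\eqref{eq:goal}.
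\end{proof}

\subsection{Proof of the Simulation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Proposition~\ref{prop:next} and Lemma~\ref{lem:chain} give $\dtv(P,Q)\le C\sqrt{Th^2}=C\delta$. Together with Lemmas~\ref{lem:simQ} and~\ref{lem:gauss}, this proves (a) for pure states.

For (b), apply (a) to the computational-basis protocol. In the simulation, a symbol repeats exactly when its site is hit. So $\widehat K=K$ unless some pair $(t,i)$ receives two or more points, or receives a point and is not hit. For a given pair, the first event has probability at most $\mu_{t,i}^2/2\le2T^2/d^2$. For the second, note that $t-1-\tau_{t,i}$ counts the earlier hits at site $i$. It has mean at most $\E K_i\le T^2/d$, and it is independent of the points in round $t$. The second event therefore has probability at most
\[
\frac{\mu_{t,i}}{t-1}\cdot\frac{T^2}{d}\le\frac{2T^2}{d^2}.
\]
A union bound gives $\Pr[\widehat K\ne K]\le4\delta^2$, which proves (b) for pure states.

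For mixed $\rho$, take a purification on one further site, of dimension $d\D$. Let the protocol measure that site in the computational basis and ignore the result. Its Poisson variable vanishes except with probability at most $T^2/d^2$. We can therefore run the simulator for $n+1$ sites with $K_{n+1}=0$. Both parts follow with a larger constant.
\end{proof}

\section{Product Testing with Single-copy Measurements}

The sets in this section are invariant under local unitaries. So a tester's guarantee survives averaging over them, and Theorem~\ref{thm:sim}(a) turns it into a test on $K$. Conversely, a tester can choose a Haar random basis at each site, use it for all copies, and apply Theorem~\ref{thm:sim}(b). We call this \emph{collision counting}. It is local and non-adaptive.

We will use one elementary fact twice. If all eigenvalues of a state are at most $b$, where $b\ge1/2$, then its spectrum is majorized by $(b,1-b)$. Its purity is then at most $b^2+(1-b)^2$.

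\subsection{Sharp Bounds for MP Testing}

\begin{theorem}[Sharp Bounds on MP Testing]\label{thm:MP}
Let $e^*(T)$ be the infimum of the errors of single-copy $\eps$-testers for MP states on $(\CC^d)^{\otimes n}$ that use $T$ copies.
\begin{enumerate}
\item[(a)] If $n=2$, $0<\eps\le1/\sqrt2$ and $\mu=2T(T-1)/d$, then
\[
\bigl|e^*(T)-\err\bigl(\mu,(1-\eps^2+\eps^4)\mu\bigr)\bigr|\le CT^{3/2}/d .
\]
\item[(b)] Suppose that $n\ge2$, $\eps\to0$ and $d\eps^{12}/n^7\to\infty$. If $T\sim x\sqrt{nd}/\eps^2$ for a fixed $x>0$, then $e^*(T)\to\Phi(-x)$. The sample complexity is therefore $(\Phi^{-1}(2/3)+o(1))\sqrt{nd}/\eps^2$.
\end{enumerate}
Collision counting attains both bounds.
\end{theorem}
\begin{proof}
The sum $\sum_iK_i$ is Poisson with mean $\binom T2(2n-\Delta)/d$, where $\Delta=\sum_i(1-p_i)$. Product states have $\Delta=0$. Among states whose $n$ purities are equal, this sum is a sufficient statistic for $K$.

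(a) If $\psi$ is $\eps$-far from product, its marginals have largest eigenvalue at most $1-\eps^2$. Hence $\Delta\ge4\eps^2(1-\eps^2)$. A threshold test on $\widehat K_1+\widehat K_2$ gives the upper bound on $e^*(T)$. The state $\sqrt{1-\eps^2}\ket{00}+\eps\ket{11}$ attains this value of $\Delta$, so Theorem~\ref{thm:sim}(a) gives the lower bound.

(b) Let $\psi$ have distance exactly $\eps'\ge\eps$ from the MP states. Lemma~5.1 of Ref.~\cite{BCS25} gives $\Delta\ge4\eps'^2(1-\eps'^2)$. A union bound over the top eigenvectors of the marginals also gives
\[
\eps'^2\le\sum_i(1-\|\psi_i\|)\le\Delta .
\]
Use the first bound when $\eps'^2\le1/2$, and the second otherwise. For $\eps^2\le1/8$, every $\eps$-far state then has $\Delta\ge4\eps^2(1-\eps^2)$.

For the converse, take $\ket\psi=\sqrt{1-\eps^2}\ket{0^n}+\eps\ket\chi$, where $\ket\chi$ is the uniform superposition of the binary strings of weight two. Each marginal has spectrum $(1-2\eps^2/n,\,2\eps^2/n)$. So the purities are equal and $\Delta=(4+o(1))\eps^2$.

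We check that this state is $\eps$-far. Measure a product state in the computational basis, and let $y$ be the probability of $0^n$. By conditioning on the position of the first non-zero symbol, the probability of two or more non-zero symbols is at most $(1-y)^2$. The overlap of the product state with $\ket\psi$ is therefore at most
\[
\sqrt{1-\eps^2}\sqrt y+\eps(1-y)\le\sqrt{1-\eps^2}\sqrt y+2\eps(1-\sqrt y)\le\sqrt{1-\eps^2},
\]
where the last step holds for $\eps^2\le1/5$.

Our assumptions give $nT^{3/2}/d\to0$. On product states, $\sum_iK_i$ has mean $\mu_0\sim x^2n^2/\eps^4$, which tends to infinity. The value $\Delta=(4+o(1))\eps^2$ lowers this mean by $(2x+o(1))\sqrt{\mu_0}$. By the central limit theorem, the error of the optimal threshold test tends to $\Phi(-x)$. Theorem~\ref{thm:sim} transfers this to $e^*(T)$ in both directions.
\end{proof}

Ref.~\cite{BCS25} asks whether MP testing requires $\Omega(n\sqrt d)$ copies. In the regime of part (b), the dependence on $n$ is $\sqrt n$. An improvement to the upper bound of Ref.~\cite{BCS25} has also been announced, as a claim checked by simulation, in Ref.~\cite{Sen26}.

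\subsection{A Threshold for Tolerant BP Testing}

By the Schmidt decomposition, $\mathcal F(\psi)=\max_S\|\psi_S\|$, where $S$ ranges over the non-empty sets of at most $\lfloor n/2\rfloor$ sites.

\begin{theorem}[Threshold for Tolerant BP Testing]\label{thm:BP}
Fix $n\ge2$ and $\frac12\le b<a\le1$, and put $d_\star=d^{\lfloor n/2\rfloor}$. As $d\to\infty$, the single-copy sample complexity of $(a,b)$-tolerant BP testing is
\[
\Theta(d_\star^{1/2})\ \text{ if }a^2>b^2+(1-b)^2,\qquad\Omega(d_\star^{2/3})\ \text{ if }a^2<b^2+(1-b)^2 .
\]
\end{theorem}
\begin{proof}
If $\mathcal F(\psi)\ge a$, some marginal $\psi_S$ has purity at least $a^2$. If $\mathcal F(\psi)\le b$, they all have purity at most $b^2+(1-b)^2$. Regard $S$ as a single site. By Theorem~\ref{thm:sim}(b), $O(d^{|S|/2})$ copies estimate its purity to any fixed accuracy and confidence. There are constantly many sets $S$, so this proves the upper bound in the first case.

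For the lower bounds, group the qudits into two sites, of dimensions $d_\star$ and $d^{\lceil n/2\rceil}$. We apply Theorem~\ref{thm:sim} to these two sites. After the Haar rotations, the states to be rejected are
\[
\ket\psi=\sqrt b\,\ket{u_1}\ket{v_1}+\sqrt{1-b}\,\ket{u_2}\ket{v_2},
\]
where $(u_1,u_2)$ and $(v_1,v_2)$ are independent Haar random orthonormal pairs. The cut between the two sites contributes exactly $b$ to $\mathcal F(\psi)$.

Any other cut splits at least one of the sites, into parts of dimensions $d',d''\ge d$. A Haar random vector on that site has expected purity $(d'+d'')/(d'd''+1)\le2/d$ across the split. So its largest Schmidt coefficient tends to zero in probability. The largest Schmidt coefficient is a norm, and it is multiplicative under tensor products. Hence that of $\ket\psi$ across this cut also tends to zero, and $\mathcal F(\psi)=b$ with probability $1-o(1)$.

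First compare this ensemble with a rotated product state. Under both hypotheses, $K=0$ with probability at least $1-2T^2/d_\star$. So no protocol with $T=o(d_\star^{1/2})$ distinguishes them.

Now suppose that $a^2<b^2+(1-b)^2$. Fix an integer $k$ with $a^2+(1-a)^2/k\le b^2+(1-b)^2$. By continuity, some $a'\in[a,1]$ satisfies
\[
a'^2+(1-a')^2/k=b^2+(1-b)^2 .
\]
Take a state whose squared Schmidt coefficients between the two sites are $a'$ and $k$ copies of $(1-a')/k$. All its rotations must be accepted. Its vector $K$ has exactly the same law as that of the ensemble to be rejected. By Theorem~\ref{thm:sim}(a), the two transcript laws are within $CT^{3/2}/d_\star$ of each other. A tester needs this distance to be at least $1/3-o(1)$, so $T=\Omega(d_\star^{2/3})$.
\end{proof}

For example, for fixed even $n$, distinguishing $\mathcal F\ge0.8$ from $\mathcal F\le0.7$ takes $\Theta(d^{n/4})$ copies. Distinguishing $\mathcal F\ge0.75$ from $\mathcal F\le0.7$ takes $\Omega(d^{n/3})$.

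\begin{openquestion}[Beyond $d^{2/3}$]
By Eq.~\eqref{eq:liu}, the third and fourth moments become accessible together. Is there a comparably simple experiment that simulates every single-copy protocol when $d^{2/3}\ll T\ll d^{3/4}$?
\end{openquestion}

\section{Tolerant Product Testing with Separable Measurements}

We now show that Theorem~\ref{thm:sim} fails for separable measurements already at $T=O(\sqrt d)$. We start from collision counting, merge some of its effects, and split their sum into product projectors in a different way. In the new outcomes, $k$ of the vectors overlap around a cycle, which makes the outcome probabilities sensitive to $\tr\rho^k$.

Let $T\le d$, and let $G$ be a real positive semi-definite $T\times T$ matrix with unit diagonal. Choose unit vectors $\ket{\phi_t}\in\CC^d$ with Gram matrix $G$, and put
\[
E_G=\E_U\bigotimes_{t=1}^TU\phi_tU^\dagger .
\]
This operator is separable. By Lemma~\ref{lem:twirl},
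\begin{equation}\label{eq:EG}
W_dE_G=\sum_{\pi\in\mathcal S_T}\Bigl(\prod_tG_{t,\pi(t)}\Bigr)\pi .
\end{equation}
For a partition $\mathcal P$ of $[T]$, let $E_{\mathcal P}$ be the operator whose Gram matrix has ones inside the blocks and zeros elsewhere. Write $(d)_j=d(d-1)\cdots(d-j+1)$. Averaging the computational-basis resolution of the identity over $U^{\otimes T}$ gives
\begin{equation}\label{eq:resolution}
\I=\sum_{\mathcal P}(d)_{|\mathcal P|}\,E_{\mathcal P}.
\end{equation}
We regard a matching $L$ with $j$ edges as a partition with $T-j$ blocks. If $\pi_L$ is the product of the transpositions in $L$, then Eq.~\eqref{eq:EG} reads
\begin{equation}\label{eq:EL}
W_dE_L=\sum_{L'\subseteq L}\pi_{L'} .
\end{equation}

Let $\kappa\in\mathcal S_T$ be a $k$-cycle with $k\ge3$. We also view it as a graph with $k$ edges. Let $G_+$ have unit diagonal, entries $1/2$ on the edges of $\kappa$, and zeros elsewhere. Obtain $G_-$ by changing the sign on one edge. Both matrices are diagonally dominant, and hence positive semi-definite. Write $E_{\kappa,\pm}$ for $E_{G_\pm}$.

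\begin{lemma}[Two Decompositions of One Operator]\label{lem:split}
We have
\[
E_{\kappa,+}-E_{\kappa,-}=2^{1-k}\,W_d^{-1}(\kappa+\kappa^{-1}),\qquad
\tfrac12(E_{\kappa,+}+E_{\kappa,-})=\sum_L\omega_\kappa(L)\,E_L,
\]
where $L$ ranges over the matchings of the graph $\kappa$, and $0\le\omega_\kappa(L)\le4^{-j}$ if $L$ has $j$ edges.
\end{lemma}
\begin{proof}
In this proof $|L|$ is the number of edges of $L$. A permutation contributes to Eq.~\eqref{eq:EG} only if it moves points along edges of $\kappa$. It is then $\kappa$, $\kappa^{-1}$ or some $\pi_L$. Thus
\[
W_dE_{\kappa,\pm}=\sum_L4^{-|L|}\pi_L\pm2^{-k}(\kappa+\kappa^{-1}).
\]
This gives the first identity. M\"obius inversion in Eq.~\eqref{eq:EL} gives the second, with
\[
\omega_\kappa(L)=4^{-|L|}\sum_{L'}(-1/4)^{|L'|},
\]
where $L'$ ranges over the matchings of the graph left after deleting the vertices of $L$ from $\kappa$.

This last sum factors over connected components. For a path on $l$ vertices, it satisfies $s_l=s_{l-1}-s_{l-2}/4$ with $s_0=s_1=1$. So $s_l=(l+1)2^{-l}$. For the whole cycle, it equals $s_k-s_{k-2}/4=2^{1-k}$. All these values lie in $(0,1]$.
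\end{proof}

Averaging over signs to leave only matchings is the device of Godsil and Gutman~\cite{GG81}. The weights $\omega_\kappa$ are an instance of Shearer's measure~\cite{She85}.

\begin{theorem}[Separable Moment Estimation]\label{thm:sep}
Fix $k\ge3$ and $\eta\in(0,1)$. For all sufficiently large $d$, there is a separable measurement on $2^{O(k)}\eta^{-2}\sqrt d$ copies that estimates $\tr\rho^k$ to within $\eta$, with probability at least $2/3$, for every state $\rho$ on $\CC^d$.
\end{theorem}
\begin{proof}
Take $T=\lceil\sqrt{kd/2}\rceil+k$. Let $\kappa$ be a uniformly random $k$-cycle in $\mathcal S_T$, and define
\[
O_\pm=\tfrac12(d)_T\,\E_\kappa E_{\kappa,\pm},\qquad O_0=\I-O_+-O_- .
\]

\emph{Step 1: this is a separable POVM.} The operators $O_\pm$ are separable by construction. By Lemma~\ref{lem:split},
\[
O_++O_-=(d)_T\sum_L\bar\omega(L)E_L,\qquad\bar\omega(L)=\E_\kappa\,\omega_\kappa(L),
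\]
where $\omega_\kappa(L)=0$ unless $L$ is a matching of $\kappa$. The matchings with $j$ edges carry total weight at most $\binom kj4^{-j}\le(k/4)^j/j!$, and none if $2j>k$. By symmetry, this weight is spread evenly over the $(T)_{2j}/(2^jj!)$ such matchings of $[T]$. Therefore
\[
\bar\omega(L)\le\frac{(k/2)^j}{(T-k)^{2j}}\le d^{-j},\qquad\text{so}\qquad(d)_T\,\bar\omega(L)\le(d)_{T-j}.
\]
The right-hand side is the coefficient of $E_L$ in Eq.~\eqref{eq:resolution}. Hence $O_0$ is a non-negative combination of the $E_{\mathcal P}$, and is separable.

\emph{Step 2: the signal.} Let $B=(d)_TW_d^{-1}$. By Eq.~\eqref{eq:EG}, this is the effect for seeing no collision in a Haar random basis. Thus $\{B,\I-B\}$ is also a separable POVM. For large $d$ we have $T\le d/2$ and $T^2\le2kd/3$, and so
\[
\I\succeq B\succeq\prod_{t=0}^{T-1}\frac{d-t}{d+t}\,\I\succeq e^{-3T^2/(2d)}\,\I\succeq e^{-k}\,\I .
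\]
Put $\theta=\tr[B\rho^{\otimes T}]\ge e^{-k}$. By Lemma~\ref{lem:conc}, the standard deviation of $\log B$ under $\rho^{\otimes T}$ is $O(T^{3/2}/d)=O_k(d^{-1/4})$. The exponential function is $1$-Lipschitz on $(-\infty,0]$, so the same bound holds for $B$. Since $B$ commutes with $\rho^{\otimes T}$, it follows that $\|(B-\theta)\rho^{\otimes T}\|_1=O_k(d^{-1/4})$.

Lemma~\ref{lem:split} gives $O_+-O_-=2^{-k}\,\E_\kappa(\kappa+\kappa^{-1})B$. Also $\tr[\kappa\rho^{\otimes T}]=\tr\rho^k$. Hence, uniformly in $\rho$,
\begin{equation}\label{eq:signal}
\tr\bigl[(O_+-O_-)\rho^{\otimes T}\bigr]=2^{1-k}\theta\,\tr\rho^k+O_k(d^{-1/4}).
\end{equation}

\emph{Step 3: the estimator.} Apply each of the two POVMs to $2^{O(k)}\eta^{-2}$ independent batches of $T$ copies. By Hoeffding's inequality, with probability at least $2/3$ this estimates both $\theta$ and the left-hand side of Eq.~\eqref{eq:signal} to within $\eta(2e)^{-k}/8$. Output $2^{k-1}$ times the second estimate divided by the first. Since $\theta\ge e^{-k}$, the error is at most $\eta$ for large $d$. Tensor products and classical post-processing preserve separability.
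\end{proof}

\begin{corollary}[Separable Tolerant BP Testing]\label{cor:sep}
Fix $n\ge2$ and $0<b<a\le1$. As $d\to\infty$, a separable measurement on $O(d_\star^{1/2})$ copies solves $(a,b)$-tolerant BP testing.
\end{corollary}
\begin{proof}
Choose $k\ge3$ with $a^k>b^{k-1}$. Every state satisfies $\|\rho\|^k\le\tr\rho^k\le\|\rho\|^{k-1}$. So $\mathcal F(\psi)\ge a$ implies $\tr\psi_S^k\ge a^k$ for some $S$ with $1\le|S|\le\lfloor n/2\rfloor$, while $\mathcal F(\psi)\le b$ implies $\tr\psi_S^k\le b^{k-1}$ for all such $S$. Apply Theorem~\ref{thm:sep} to each of these marginals on fresh copies, with $\eta=(a^k-b^{k-1})/3$. Taking medians of constantly many repetitions makes all the estimates accurate at once, with probability at least $2/3$.
\end{proof}

The order $\sqrt d$ in Theorem~\ref{thm:sep} is optimal for $\eta<1/3$. Such an estimate distinguishes a Haar random pure state from the maximally mixed state, and this takes $\Omega(\sqrt d)$ copies even with PPT measurements~\cite[Thm.~1]{AB26}.

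\begin{openquestion}[Revisiting Copies]
Protocols with unlimited rounds of local operations and classical communication between the copies lie between single-copy and separable measurements. Can they estimate $\tr\rho^3$ to small constant error from $o(d^{2/3})$ copies?
\end{openquestion}

\section{Conclusions and Future Directions}

For problems invariant under local unitaries, a single-copy protocol with $o((d/n)^{2/3})$ copies can be simulated from $n$ collision counts. This fixes the leading constant for MP testing in large local dimension. For a fixed number of parties, it also locates the tolerance at which BP testing becomes polynomially harder. Separable measurements avoid that increase. A lower bound above $\sqrt d$ for a fixed moment, or above $d_\star^{1/2}$ for tolerant BP testing with fixed $n$, must therefore use more than the product form of the outcomes, as long as the accuracy is constant.

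We have not optimized the factor $n$ in the simulation error. We have also not determined the leading constant for BP testing with $n>2$, where the unknown cut must be taken into account. Both questions remain open, as does any analogue of Theorem~\ref{thm:sim} for many qubits.

\end{document}
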